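# Gap Verification of One Fully Connected ReLU Layer Stays Hard up to a Sharp Noise Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltanalian (2026) proved that exact ReLU verification stays hard under parameter noise of standard deviation $2^{-11}$, by preserving a gap proportional to the output range of a sparse network. We determine how much noise such a gap can survive in a fully connected network with one hidden layer, over the unit cube. The network has $n$ inputs, $N$ hidden units and base coefficients in $[-1,1]$. Every parameter receives independent, unclipped Gaussian noise of standard deviation $\sigma\ge1$, where $n$ and $\sigma$ are fixed powers of $N$. The critical level is

$$\sigma_c=\min\Big\{\sqrt N,\ \max\{\sqrt n,\ (nN)^{1/6}\}\Big\}.$$

Polynomially below $\sigma_c$, an NP-hard gap survives. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is then no exact verifier with expected polynomial running time. Polynomially above $\sigma_c$, a polynomial-time algorithm estimates the maximum output within any fixed fraction of the output range, with high probability over the noise. When $n=N$, it uses a constant number of advice bits per size. The largest critical level for $P$ parameters is of order $P^{1/4}$. The algorithm produces no certificate, and exact verification above $\sigma_c$ is left open.

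## 1 Introduction

A verifier must decide whether a network's output exceeds a threshold anywhere in an input box. The task is intractable in the worst case (Katz et al., 2017; Froese et al., 2025). Smoothed analysis (Spielman and Teng, 2004) asks whether it remains so after the adversary's coefficients have been randomly perturbed.

Soltanalian (2026) showed that it does. That proof compares the margin of a gap reduction with the total influence of all parameter changes, and its noise level $2^{-11}$ was not optimized. For a fully connected layer, this comparison cannot go beyond bounded noise. It loses order $\sigma$ per weight, while the base output is at most the number of parameters.

We ask how far any reduction with a constant relative gap can go. The answer is a power of the network size, even though we also perturb every zero weight.

**Two ways to survive large noise.** A network made of pure noise has output range of order

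$$U=\sigma^2n\sqrt N. \tag{1}$$

The base network can compete with this noise floor in two ways.

First, it controls the mean of the perturbed function. Apart from an affine term and a multiple of the Euclidean norm, the mean has size $O(Nn^{3/2}/\sigma)$. This matches $U$ at $\sigma=(nN)^{1/6}$.

Second, it controls which units are active, and the noise in an inactive unit does not reach the output. A base preactivation can have order $n$. Its noise has order $\sigma\sqrt n$ at a typical input, and an adversarial input can make it of order $\sigma n/\sqrt N$ on many units at once. Control therefore lasts until $\sigma=\sqrt{\min(n,N)}$.

**What is proved.** All statements concern one fully connected hidden layer over the unit cube.

1. **A gap carried by the noise.** Polynomially below $\sqrt{\min(n,N)}$, the perturbed maximum distinguishes graphs with large and small independence number. The base network in this reduction computes the zero function.
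2. **A gap carried by the mean.** A MAX-CUT reduction covers the remaining noise levels polynomially below $\sigma_c$.
3. **A matching algorithm.** Polynomially above $\sigma_c$, the maximum can be estimated, with high probability, within any fixed fraction of the range. The estimate uses $n+2$ sums formed from the perturbed parameters, and constant advice when $n=N$.

## 2 Model and main results

Fix rational numbers $\beta>0$ and $\alpha\ge0$. For width $N$, put

$$n=\lceil N^\beta\rceil,\qquad \sigma=\lceil N^\alpha\rceil,\qquad d=n+1.$$

For $x\in X=[0,1]^n$, write $\bar x=(x,1)\in\mathbb R^d$. We write $t_+=\operatorname{ReLU}(t)$. A *base network* is

$$g(x)=a_0+\sum_{j=1}^N a_j\,(w_j\cdot\bar x)_+,$$

with all $P=(n+2)N+1$ parameters in $[-1,1]$. The perturbed network $\tilde g$ has parameters

$$\tilde a_j=a_j+\sigma\zeta_j,\qquad \tilde w_j=w_j+\sigma\xi_j,$$

where all $\zeta_j$ and all coordinates of the $\xi_j$ are independent standard Gaussians. Let $\zeta=(\zeta_1,\dots,\zeta_N)$, and let $\Xi$ be the matrix with rows $\xi_j$. Algorithms receive only the perturbed parameters, rounded to multiples of $2^{-\lceil3\log_2P\rceil}$.

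Define

$$V=\max_X\tilde g,\qquad R=\max_X\tilde g-\min_X\tilde g.$$

Exact verification decides whether $V\le\tau$. A *$\gamma$-estimate* is a number within $\gamma R$ of $V$. It settles every verification query with $|V-\tau|>\gamma R$.

A *$\gamma$-gap reduction* maps a Boolean formula in polynomial time to a rational base network and a threshold $\tau$. With probability at least $0.99$ over the noise, it must give $V>\tau+\gamma R$ if the formula is satisfiable and $V<\tau-\gamma R$ otherwise.

The exponent corresponding to $\sigma_c$ is

$$\alpha_c(\beta)=\begin{cases}(1+\beta)/6,&0<\beta\le1/2,\\ \beta/2,&1/2\le\beta\le1,\\ 1/2,&\beta\ge1.\end{cases}$$

**Theorem 1 (Hardness below the threshold).** There is an absolute constant $\gamma_0>0$ such that a $\gamma_0$-gap reduction exists whenever $\alpha<\alpha_c(\beta)$. In that range, each of the following implies $\mathrm{NP}\subseteq\mathrm{BPP}$:

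1. an exact verifier with a polynomial bound on its expected running time, valid for every base network and threshold;
2. a polynomial-time algorithm that returns a $\gamma_0$-estimate with probability at least $3/4$ for every sufficiently large base network.

**Theorem 2 (Estimation above the threshold).** Let $\alpha>\alpha_c(\beta)$ and $\gamma>0$. There is a deterministic polynomial-time algorithm that returns a $\gamma$-estimate with probability $1-o(1)$ over the noise, uniformly over base networks. If $\beta=1$, it uses $O_\gamma(1)$ advice bits for each $N$. Otherwise it uses no advice.

**Corollary 3 (The limit of gap reductions).** If $\alpha>\alpha_c(\beta)$, then no $\gamma$-gap reduction exists for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (for $\beta\ne1$) or $\mathrm{NP}\subseteq\mathrm{P/poly}$ (for $\beta=1$).

As an exponent of $P$, the threshold is $\alpha_c(\beta)/(1+\beta)$. Its largest value is $1/4$, attained at $n=N$.

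**Remark 4 (Clipping).** The model of Soltanalian (2026) has noise level at most one and clips parameters to $[-2,2]$. Our $\sigma$ is best read as the ratio of the noise to the coefficient bound. Multiplying all parameters by $1/(\sigma\log P)$ only rescales $\tilde g-\tilde a_0$. The noise level becomes $1/\log P$, and with probability $1-o(1)$ no parameter leaves $[-2,2]$. We do not analyse the regime in which clipping is active.

**Conventions.** Limits are taken as $N\to\infty$, uniformly over base networks. "With high probability" means with probability $1-o(1)$, and $O_{\mathbb P},o_{\mathbb P}$ denote orders in probability. Constants $C$ may depend on $\alpha$ and $\beta$. Unmarked norms are Euclidean or operator norms. The standard facts (G1)–(G5) are stated in Appendix A.

With high probability every perturbed parameter is $O(\sigma\sqrt{\log P})$. Rounding then changes $\tilde g$ by $o(\sigma)$ uniformly on $X$. It also changes the statistics (12) below by $o(\sigma)$ in $\ell_1$ norm. These errors are negligible in all our estimates, so we analyse the unrounded parameters.

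## 3 Uniform estimates under perturbation

Decompose $\tilde g=\tilde a_0+T+Y$, where

$$T(x)=\sum_{j=1}^N a_j(\tilde w_j\cdot\bar x)_+,\qquad Y(x)=\sigma\sum_{j=1}^N\zeta_j(\tilde w_j\cdot\bar x)_+.$$

### 3.1 The mean

Let $\varphi$ be the standard normal density and $Z$ a standard Gaussian. The function $u\mapsto\mathbb E(u+Z)_+$ has value $\varphi(0)$ and derivative $1/2$ at zero. Its second derivative is $\varphi$. Taylor's formula gives, for $s>0$,

$$\mathbb E(t+sZ)_+=\varphi(0)s+\frac t2+s\,\psi(t/s),\qquad \frac{\varphi(u)u^2}2\le\psi(u)\le\frac{\varphi(0)u^2}2, \tag{2}$$

where $\psi$ is even. For unit $j$, this applies with $t=w_j\cdot\bar x$ and $s=\sigma\|\bar x\|$.

### 3.2 The fluctuations

**Lemma 5 (Noise floor).** The following hold for every base network and all large $N$.

(a) For each fixed $J\subseteq[N]$, with probability at least $1-N^{-2}$,

$$\Big|\sum_{j\in J}\zeta_j(\tilde w_j\cdot y)_+\Big|\le C\sigma\sqrt{n|J|}\,\|y\|\log N\qquad\text{for all }y\in\mathbb R^d.$$

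(b) $\mathbb E\sup_X|T-\mathbb ET|\le CU/\sigma$ and $\mathbb E\sup_X|\tilde g-\mathbb E\tilde g|\le CU$.

*Proof.* Fix vectors $p_j$ and put $\Lambda^2=\sum_j\|p_j\|^2$. The process $\sum_j\zeta_j(p_j\cdot y)_+$ is symmetric and vanishes at zero. Its increment variances are at most those of $\sum_j\zeta_jp_j\cdot y$. By (G2),

$$\mathbb E\sup_{\|y\|\le1}\Big|\sum_j\zeta_j(p_j\cdot y)_+\Big|\le2\,\mathbb E\Big\|\sum_j\zeta_jp_j\Big\|\le2\Lambda. \tag{3}$$

This supremum is $\Lambda$-Lipschitz in $\zeta$.

For (a), condition on $\Xi$ and take $p_j=\tilde w_j$ for $j\in J$. Outside an event of probability $N^{-3}$, we have $\Lambda\le C\sigma\sqrt{n|J|\log N}$. Apply (G1) and homogeneity in $y$.

For (b), note that $\mathbb E\sum_j\|\tilde w_j\|^2\le2\sigma^2Nd$ and $\|\bar x\|\le\sqrt d$. Thus (3) gives $\mathbb E\sup_X|Y|\le CU$. Symmetrization (G5), followed by (3) with $p_j=|a_j|\tilde w_j$, gives the bound on $T-\mathbb ET$. The output bias contributes at most $\sigma$. ∎

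An input chosen after the noise can push some preactivations far from their base values. The next lemma bounds the total excess.

**Lemma 6 (Large preactivation errors).** With high probability, for all $x\in X$ and all $\vartheta\ge8\sqrt{d\log N}$,

$$\sum_j\big(|\xi_j\cdot\bar x|-\vartheta\big)_+\le4d^2/\vartheta.$$

*Proof.* Apply (G3) with $t=\sqrt{6k\log N}$ to each of the at most $N^k$ sets of $k$ rows, for every $k\ge1$. With high probability, every row submatrix satisfies

$$\|\Xi_J\|\le\sqrt d+4\sqrt{|J|\log N}.$$

Given $x$, let $J=\{j:|\xi_j\cdot\bar x|>\vartheta\}$ and $L=\|\Xi_J\bar x\|$. Then $\sqrt{|J|}\le L/\vartheta$, so

$$L\le d+4\sqrt{d\log N}\,L/\vartheta\le d+L/2.$$

Hence $L\le2d$, and $\sum_{j\in J}|\xi_j\cdot\bar x|\le L^2/\vartheta\le4d^2/\vartheta$. ∎

## 4 Two gap embeddings

Both constructions start from a graph on $r$ vertices and take $N=r^q$ for a sufficiently large constant integer $q$. All base coefficients and thresholds have $O(\log N)$ bits.

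### 4.1 An independent-set gap carried by the noise

It is NP-hard to distinguish graphs with an independent set of size at least $r^{9/10}$ from graphs whose independent sets all have size at most $r^{1/10}$ (Håstad, 1999; Zuckerman, 2007). Call these the yes case and the no case.

Suppose that $\alpha<\min(\beta,1)/2$. Choose $q$ so that, for large $r$,

$$\sigma r^3\le\sqrt{\min(n,N)}. \tag{4}$$

Choose disjoint input blocks $B_1,\dots,B_r$ of size $b=\lfloor n/(2r)\rfloor$. The remaining coordinates form a set $F$ with $|F|\ge n/2$. Let $u_i$ be the average of $x$ on $B_i$, and let $v$ be the average of all $n$ coordinates.

Partition the hidden units into groups $J_1,\dots,J_r$ with sizes between $N/(2r)$ and $2N/r$. Every unit in $J_i$ has base preactivation

$$t_i(x)=\frac b2\Big(u_i-\sum_{i'\sim i}u_{i'}-\frac v2\Big),$$

where the sum runs over the neighbours of $i$. Its coefficients lie in $[-1,1]$. All base biases and **all base output weights are zero**.

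**Proposition 7 (Gap from the active units).** With high probability:

- in the no case, $\max_X|\tilde g|\le CUr^{-2/5}\log N$;
- in the yes case, $V\ge Ur^{-1/20}/8$ and $R\le3V$.

*Proof.* Put $\theta=b/(4r)\ge n/(16r^2)$. By (4), $\theta/\sigma\ge r\sqrt n/16$. Since $\log N=q\log r$, Lemma 6 applies with $\vartheta=\theta/\sigma$. Also $\|\zeta\|_\infty\le C\sqrt{\log N}$ with high probability. Using (4) again, for all $x\in X$,

$$\sigma\sum_j|\zeta_j|\big(\sigma|\xi_j\cdot\bar x|-\theta\big)_+\le C\sigma^3nr^2\sqrt{\log N}\le\frac{CU\sqrt{\log N}}r. \tag{5}$$

*The no case.* Apply Lemma 5(a) to $[N]$ and to each $J_i$. All $r+1$ conclusions hold together with high probability.

If $v\le1/r$, then $\|\bar x\|^2\le1+nv\le2n/r$. The bound for $[N]$ gives $|Y(x)|\le CUr^{-1/2}\log N$.

If $v>1/r$, consider

$$I(x)=\Big\{i:\ u_i>\sum_{i'\sim i}u_{i'}\Big\}.$$

This set is independent, because adjacent members would satisfy $u_i>u_{i'}>u_i$. So it has at most $r^{1/10}$ elements, and each of its groups contributes at most $CUr^{-1/2}\log N$ to $|Y(x)|$. Every other group has $t_i(x)\le-\theta$, and (5) bounds their total contribution. Finally, $T=0$ and $\tilde a_0=O_{\mathbb P}(\sigma)$.

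*The yes case.* Fix an independent set $I$ with $|I|\ge r^{9/10}$. Put

$$J=\bigcup_{i\in I}J_i,\qquad z=\sum_{j\in J}\zeta_j\xi_j.$$

Set $x=1$ on the blocks indexed by $I$ and $x=0$ on the other blocks. For $k\in F$, set $x_k=\mathbf 1\{z_k>0\}$.

Given $\zeta$, the coordinates of $z$ are independent centered Gaussians of variance $\|\zeta_J\|^2$. In particular, $v\ge1/5$ with high probability. Then $t_i(x)\le-\theta$ for $i\notin I$, while the groups in $I$ share a preactivation $t\in[\theta,b]$.

Replace the ReLU by the identity on $J$ and by zero outside $J$. The resulting error is at most the left side of (5), so

$$Y(x)\ge\sigma t\sum_{j\in J}\zeta_j+\sigma^2z\cdot\bar x-\frac{CU\sqrt{\log N}}r.$$

The first term is $O_{\mathbb P}(\sigma b\sqrt N)=O_{\mathbb P}(U/r)$. The coordinates of $\bar x$ outside $F$ are deterministic, so

$$z\cdot\bar x=\|\zeta_J\|\big(\varphi(0)|F|+O_{\mathbb P}(\sqrt n)\big).$$

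We have $\|\zeta_J\|^2=(1+o_{\mathbb P}(1))|J|$ and $|J|\ge Nr^{-1/10}/2$. Since $\varphi(0)/(2\sqrt2)>1/8$, the lower bound on $V$ follows.

Let $V'=\max_X(-\tilde g)$. Given $\Xi$, the variables $V$ and $V'$ have the same law. Since $t_i\le b$ on $X$, both are Lipschitz in $(\zeta_0,\zeta)$ with constant

$$\sigma\big(1+b\sqrt N+\sigma\sqrt d\,\|\Xi\|\big)=O_{\mathbb P}(U/r),$$

by (G3) and (4). Thus (G1) gives $V-V'=O_{\mathbb P}(U/r)$, and $R=V+V'\le3V$ with high probability. ∎

Choose $\tau$ within a factor two of $Ur^{-1/5}$. With high probability, $V>\tau+R/4$ in the yes case and $V<\tau-R/4$ in the no case.

### 4.2 A MAX-CUT gap carried by the mean

There are constants $\Delta$ and $\eta\in(0,1)$ for which the following problem is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The input is a rational $\chi\in[0,1]$ and a graph with edge set $E$ and all degrees between $1$ and $\Delta$. In the yes case, some cut has at least $(\chi+\eta)|E|$ edges. In the no case, every cut has at most $\chi|E|$ edges.

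**Proposition 8 (Gap from the quadratic term).** There is an absolute constant $\gamma_1>0$ with the following property. Suppose that $\beta/2\le\alpha<(1+\beta)/6$. From an instance of this problem, one can construct in polynomial time a base network and a threshold $\tau$ such that, with high probability, $V>\tau+\gamma_1R$ in the yes case and $V<\tau-\gamma_1R$ in the no case.

*Proof.* Choose $q$ so that $\min(n,N)\ge r^2$ and $\sigma^3r^3\le\sqrt{nN}$ for large $r$. Note that $\sigma^2\ge n/2$. Define the absolute constants

$$\delta=\eta/10,\qquad C_0=\sqrt{4\Delta/\delta},\qquad K=\lceil C_0/\delta\rceil.$$

Take $r$ disjoint input blocks of size $b=\lfloor\delta n/r\rfloor$, with averages $u_i$. Let $F$ be the remaining coordinates. This time, let $v$ be the average of $x$ on $F$. Put

$$Q(u)=\frac1{|E|}\sum_{\{i,i'\}\in E}(u_i-u_{i'})^2,\qquad \rho=\frac{\|\bar x\|}{\sqrt d}\le1.$$

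*Construction.* For each edge, use $M=\lfloor N/(8|E|)\rfloor$ copies of four units. Two have output weight $1$ and preactivations $\pm t$, where $t=b(u_i-u_{i'})$. The other two have output weight $-1$ and preactivation zero.

By (2), their total mean is $2s\psi(t/s)$, where $s=\sigma\|\bar x\|$. Cauchy–Schwarz gives $(t/s)^2\le2b/\sigma^2=O(1/r)$. All edge units together therefore have mean

$$(1+O(1/r))\,A\,\frac{Q(u)}\rho,\qquad A=\frac{\varphi(0)M|E|b^2}{\sigma\sqrt d}=\Theta\Big(\frac{Nn^{3/2}}{\sigma r^2}\Big).$$

Next use $\lfloor N/4\rfloor$ pairs of units. In each pair, one has output weight $1$ and preactivation $\mu\sum_{k\in F}x_k$, and the other has both signs reversed. By (2), a pair has mean exactly $\mu|F|v$. Choose a rational

$$\mu=(1+o(1))\frac{KA}{\lfloor N/4\rfloor|F|}=O\Big(\frac{\sqrt n}{\sigma r^2}\Big)=o(1).$$

At most $N$ units have been used. Set all remaining base parameters to zero.

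*Uniform approximation.* Since $u_i\ge0$ and $|E|\ge r/2$, for large $r$,

$$Q(u)\le\frac{2\Delta}r\sum_iu_i^2\le\frac{2\Delta\|x\|^2}{rb}\le C_0^2\rho^2.$$

Also $Q\le1$, so $Q/\rho\le\sqrt Q/\rho\le C_0$. The choice of $q$ gives $U/A=O(1/r)$. By Lemma 5(b),

$$\sup_X|\tilde g-A\Phi|=o_{\mathbb P}(A),\qquad \Phi(x)=\frac{Q(u)}\rho+Kv\in[0,K+C_0]. \tag{6}$$

*The gap.* In the yes case, let $u$ indicate a maximum cut and take $v=1$. Then $\Phi\ge K+\chi+\eta$.

In the no case, convexity gives $Q\le\chi$ on $[0,1]^r$. If $v\le1-\delta$, then $\Phi\le C_0+K-K\delta\le K$. Otherwise $\|\bar x\|^2\ge1+|F|v^2\ge(1-\delta)^3d$, and

$$\Phi\le K+\chi(1-\delta)^{-3/2}\le K+\chi+\eta/5.$$

Take a rational $\tau=A(K+\chi+\eta/2+o(1))$. By (6), with high probability $V$ lies on the required side of $\tau$ at distance more than $A\eta/4$, and $R\le A(K+C_0+1)$. So $\gamma_1=\eta/(4(K+C_0+1))$ suffices. ∎

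## 5 From a surviving gap to a BPP collapse

*Proof of Theorem 1.* If $\alpha<\alpha_c(\beta)$, then either $\alpha<\min(\beta,1)/2$ or $\beta/2\le\alpha<(1+\beta)/6$. Section 4 therefore gives a $\gamma_0$-gap reduction with $\gamma_0=\min(1/4,\gamma_1)$. Graphs below a constant size are solved directly and replaced by a fixed large instance with the same answer.

The conversion to a randomized algorithm follows Soltanalian (2026, Section 5). Truncate each Gaussian at $P$ standard deviations. Each rounded marginal then has polynomially many atoms, whose probabilities can be computed to any fixed inverse-polynomial accuracy in polynomial time. We can thus sample the perturbed network within total variation distance $0.01$.

Given an exact verifier, run it on the sample for $100$ times its expected-time bound, and accept if it reports $V>\tau$. The reduction, the sampler and the timeout each contribute at most $0.01$ to the error.

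Given an estimation algorithm, accept if its output exceeds $\tau$. The error is at most $1/4+0.02<1/3$. In both cases SAT lies in BPP. ∎

The same argument derives Corollary 3 from Theorem 2. Reduction outputs of bounded width are handled by solving the sampled instance exactly. For $\beta=1$, the advice for all widths that the reduction can output has polynomial length, and $\mathrm{BPP/poly}=\mathrm{P/poly}$.

## 6 Estimating the maximum above the threshold

We now prove Theorem 2.

### 6.1 At least as many inputs as units

Let $\beta\ge1$ and $\alpha>1/2$. Put $\Gamma(x)=\sum_j\zeta_j(\xi_j\cdot\bar x)_+$. Then

$$\sup_X|\tilde g-\sigma^2\Gamma|\le|\tilde a_0|+\sum_j\|\tilde w_j\|_1+\sigma d\|\zeta\|_1=O_{\mathbb P}(\sigma nN)=o_{\mathbb P}(U).$$

As a function of $(\zeta,\Xi)$, the maximum of $\Gamma$ has squared gradient at most $d(\|\Xi\|^2+\|\zeta\|^2)$. By (G1) and (G3), its variance is $O(n(n+N))=o(n^2N)$. Define

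$$m_N=\frac{\mathbb E\max_X\Gamma}{n\sqrt N}.$$

Since $-\Gamma$ has the same law as $\Gamma$,

$$V=(m_N+o_{\mathbb P}(1))U,\qquad R=(2m_N+o_{\mathbb P}(1))U. \tag{7}$$

Lemma 5(b), applied to the zero base network, gives $m_N\le C$. For a lower bound, replace $(\zeta,\Xi)$ by $(-\zeta,-\Xi)$. This gives a process $\Gamma'$ with the same law, and $\Gamma+\Gamma'=\sum_j\zeta_j\xi_j\cdot\bar x$. Hence $2\,\mathbb E\max\Gamma\ge n\varphi(0)\mathbb E\|\zeta\|$, so $m_N\ge\varphi(0)/2-o(1)$.

Thus $O_\gamma(1)$ bits of $m_N$ yield a $\gamma$-estimate. This proves the case $\beta=1$.

For $\beta>1$, we identify the constant. Let $J_+=\{j:\zeta_j>0\}$. For $J\subseteq J_+$, put

$$M_J=\max_{x\in X}\sum_{j\in J}\zeta_j\xi_j\cdot\bar x.$$

Then $\max\Gamma\le\max_JM_J$. Given $\zeta$, the variable $M_J$ has mean $n\varphi(0)\|\zeta_J\|$ and is $\sqrt d\,\|\zeta\|$-Lipschitz in $\Xi$. By (G1) and a union bound over at most $2^N$ sets, all $M_J$ are simultaneously within $O_{\mathbb P}(N\sqrt n)$ of their means.

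Conversely, evaluate $\Gamma$ at the maximizer defining $M_{J_+}$. The units in $J_+$ contribute at least $M_{J_+}$. Given $\zeta$, this point is independent of the other rows of $\Xi$, so the other units contribute $O_{\mathbb P}(N\sqrt n)$. Therefore

$$\max\Gamma=n\varphi(0)\|\zeta_{J_+}\|+O_{\mathbb P}(N\sqrt n)=\Big(\frac1{2\sqrt\pi}+o_{\mathbb P}(1)\Big)n\sqrt N.$$

By (7), the algorithm may output a rational approximation of $U/(2\sqrt\pi)$.

### 6.2 More units than inputs: a Gaussian limit

For the rest of the section, let $\beta<1$ and $\alpha>\max\{\beta/2,(1+\beta)/6\}$. Define

$$(\ell,\ell_0)=\frac12\sum_{j=1}^Na_jw_j\in\mathbb R^n\times\mathbb R,\qquad c=\sigma\varphi(0)\sum_{j=1}^Na_j,$$

$$f(x)=\ell\cdot x+c\|x\|,\qquad \lambda=\frac{\sigma^2\sqrt N}2,\qquad S=U+\|\ell\|_1+|c|\sqrt n.$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Let $G$ and $H$ be the continuous centered Gaussian processes with covariances

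$$\mathbb E\,G(x)G(y)=\mathbb E(\xi\cdot x)_+(\xi\cdot y)_+,\qquad \mathbb E\,H(x)H(y)=\mathbb E|\xi\cdot x||\xi\cdot y|.$$

Both have increment variances at most $\|x-y\|^2$. Expanding $2t_+=t+|t|$ shows that $2G(x)$ has the law of the process $z\cdot x+H(x)$, with $z$ an independent standard Gaussian vector.

**Lemma 9 (Gaussian replacement).** We have

$$V=\ell_0+\mathbb E\max_X(f+2\lambda G)+o_{\mathbb P}(S), \tag{8}$$

and the same holds with minima in place of maxima. Moreover, $R\ge S/33$ with high probability.

*Proof.* Since $(w_j\cdot\bar x)^2\le d\|\bar x\|^2$, the $\psi$ terms of (2) contribute at most $Nd^{3/2}/\sigma=o(U)$ to $|\mathbb ET|$. Replacing $c\|\bar x\|$ by $c\|x\|$ costs at most $|c|\le S/\sqrt n$. Lemma 5(b) now gives

$$\sup_X|\tilde g-\ell_0-f-Y|=o_{\mathbb P}(S). \tag{9}$$

We may restrict to the grid $X'=\{0,1/N,\dots,1\}^n$. Rounding $x$ to this grid changes $f$ by at most $S/N$. It changes $Y$ by at most

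$$\sigma\|\zeta\|\Big(\sum_j\|\tilde w_j\|^2\Big)^{1/2}\frac{\sqrt n}N=O_{\mathbb P}(U/\sqrt N).$$

By (G4), the largest change in $2\lambda G$ has expectation $o(U)$.

Given $\Xi$, the process $Y/(2\lambda)$ is Gaussian. Its increment variance is

$$D(x,y)^2=\frac1N\sum_j\Big[(\tilde w_j\cdot\bar x/\sigma)_+-(\tilde w_j\cdot\bar y/\sigma)_+\Big]^2.$$

Define $D_0$ in the same way after deleting the base weights and the bias noise. With high probability, $\sum_j\xi_{j,d}^2\le4N$. The triangle inequality then gives $|D-D_0|\le2d/\sigma+4$ everywhere.

The mean of $D_0(x,y)^2$ is $\mathbb E(G(x)-G(y))^2\le n$. By Bernstein's inequality (G5) and a union bound, $D_0^2$ is within $Cn\sqrt{n\log N/N}$ of its mean on all $(N+1)^{2n}$ grid pairs, with high probability. Since $0<\beta<1$ and $\alpha>\beta/2$, there is therefore a constant $\varepsilon_0>0$ such that, with high probability,

$$\big|D(x,y)^2-\mathbb E(G(x)-G(y))^2\big|\le nN^{-\varepsilon_0}\qquad(x,y\in X').$$

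On this event, (G2) gives

$$\Big|\mathbb E_\zeta\max_{X'}(f+Y)-\mathbb E\max_{X'}(f+2\lambda G)\Big|\le2\lambda\sqrt{2n^2N^{-\varepsilon_0}\log(N+1)}=o(U).$$

The conditional variances of $Y$ on $X'$ are $O(\lambda^2n)$, by the bounds on $D(x,0)$ and on the bias noise. By (G1), $\max_{X'}(f+Y)$ is within $O_{\mathbb P}(U/\sqrt n)$ of its conditional mean. With (9), this proves (8). The argument for minima is identical.

Write $\operatorname{osc}=\max_X-\min_X$ and $\bar R=\mathbb E\operatorname{osc}(f+2\lambda G)$. We have shown that $R=\bar R+o_{\mathbb P}(S)$. Since $\operatorname{osc}$ is a seminorm, Jensen's inequality and the symmetry of $G$ give

$$\bar R\ge\operatorname{osc}f,\qquad \bar R\ge\mathbb E\operatorname{osc}(2\lambda G)\ge\lambda\,\mathbb E\|z\|_1=\varphi(0)U.$$

As $f(0)=0$, we have $|f|\le\bar R$ on $X$. For a set $I$ of $\lfloor n/2\rfloor$ coordinates,

$$3\bar R\ge|f(\mathbf 1_I)+f(\mathbf 1_{I^c})-f(\mathbf 1)|\ge|c|\sqrt n/3.$$

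Thus $|c|\sqrt n\le9\bar R$. It follows that $|\ell\cdot x|\le10\bar R$ on $X$, so $\|\ell\|_1\le20\bar R$. Adding the three bounds gives $S\le32\bar R$. ∎

### 6.3 The algorithm

For $h\in\mathbb R^n$ and $\nu\in\mathbb R$, put

$$\Psi_n(h,\nu)=\frac1n\,\mathbb E\max_{x\in X}\big[h\cdot x+\nu\sqrt n\,\|x\|+H(x)\big].$$

Directly from the definition,

$$|\Psi_n(h,\nu)-\Psi_n(h',\nu')|\le\|h-h'\|_1/n+|\nu-\nu'|. \tag{10}$$

Equation (8) becomes

$$V=\ell_0+\lambda n\,\mathbb E_z\Psi_n\Big(\frac\ell\lambda+z,\frac c{\lambda\sqrt n}\Big)+o_{\mathbb P}(S). \tag{11}$$

**Lemma 10 (Evaluating the limit).** For every $\varepsilon>0$, there is a deterministic polynomial-time algorithm that approximates $\Psi_n(h,\nu)$ within $\varepsilon(1+|\nu|+\|h\|_1/n)$, for all sufficiently large $n$ and all rational $h,\nu$.

The proof is in Appendix B. The estimation algorithm does not know $\ell$, $\ell_0$ or $c$. It computes

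$$(\tilde\ell,\tilde\ell_0)=\frac12\sum_{j=1}^N\tilde a_j\tilde w_j,\qquad \tilde c=\sigma\varphi(0)\sum_{j=1}^N\tilde a_j, \tag{12}$$

and uses Lemma 10 to approximate

$$V^*=\tilde\ell_0+\lambda n\,\Psi_n\Big(\frac{\tilde\ell}\lambda,\frac{\tilde c}{\lambda\sqrt n}\Big).$$

By (10), rational approximations of the arguments suffice.

To prove correctness, let $z$ consist of the first $n$ coordinates of $\sum_j\zeta_j\xi_j/\|\zeta\|$. This is a standard Gaussian vector. In (12), the mixed terms $\frac\sigma2\sum_j(a_j\xi_j+\zeta_jw_j)$ have expected $\ell_1$ norm $O(U/\sigma)$. Also $\|\zeta\|=\sqrt N+O_{\mathbb P}(1)$. Hence

$$\|\tilde\ell-\ell-\lambda z\|_1=o_{\mathbb P}(U),\qquad \tilde\ell_0-\ell_0=O_{\mathbb P}(\lambda),\qquad \tilde c-c=O_{\mathbb P}(\lambda).$$

By (10), the integrand in (11) is $n^{-1/2}$-Lipschitz in $z$. By (G1), it is within $O_{\mathbb P}(n^{-1/2})$ of its mean. Since $\lambda n=U/2$, equations (10) and (11) give $V^*=V+o_{\mathbb P}(S)$.

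With high probability, the error from Lemma 10 is at most

$$\varepsilon\big(\lambda n+|\tilde c|\sqrt n+\|\tilde\ell\|_1\big)\le2\varepsilon S.$$

Take $\varepsilon=\gamma/100$. Since $R\ge S/33$ with high probability, the output is a $\gamma$-estimate. This completes the proof of Theorem 2. ∎

## 7 Related work

**Smoothed verification.** The closest work is Soltanalian (2026). We take from it the question, the use of a gap proportional to the output scale, and the sampling and timeout arguments. It also points out MAX-CUT as a possible source problem. Its networks have fan-in three and linear size, which ours do not. Our gains are noise on every entry, polynomially large noise, and a matching limit. Daniely, Srebro and Vardi (2023) study parameter smoothing for learning. Wurm (2026) studies adversarial parameter uncertainty.

**Gap reductions.** Froese et al. (2025, 2026) prove worst-case hardness and inapproximability for shallow ReLU networks. Encoding independent sets by feasible subsystems of linear inequalities goes back at least to Amaldi and Kann (1995). In Section 4.1, the noise supplies the objective that rewards a large feasible subsystem. Replication is a classical defence against noise. Reichman and Shinkar (2015) use graph blow-ups to keep problems hard under heavy random deletion.

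**Random networks and spin glasses.** The Gaussian limit of wide networks is due to Neal (1996), and its ReLU covariance is the kernel of Cho and Saul (2009). The witness in Proposition 7 is a gradient-sign step; compare the adversarial examples for random networks of Bubeck et al. (2021). The superadditivity argument in Appendix B is that of Guerra and Toninelli (2002), applied to sets of constant norm.

## 8 Limitations and conclusion

The results concern one fully connected hidden layer, the unit cube, and unclipped Gaussian noise. An adversary who also chooses the wiring or the box has other places to store an instance, and Corollary 3 does not cover that freedom. We do not treat the boundary $\alpha=\alpha_c(\beta)$.

The algorithm can err on an unlikely perturbation, so it is not a sound verifier. For $\beta<1$, it contains finitely many constants depending on $\gamma$, whose existence we prove without computing them. Above the threshold, exact verification may still be hard when $\tau$ is very close to $V$.

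Within this model, and under the stated complexity assumptions, the reach of reductions with a constant relative gap is determined at the level of exponents. They tolerate every noise exponent below $\alpha_c(\beta)$ and none above it.

## Appendix A. Probabilistic facts

See Boucheron, Lugosi and Massart (2013) and van der Vaart and Wellner (1996). The quantitative part of (G2) is due to Chatterjee (2005).

**(G1) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $tL$ with probability at most $2e^{-t^2/2}$. The same holds for the maximum of a continuous Gaussian process on a compact set with variances at most $L^2$. A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

**(G2) Comparison.** Consider two Gaussian processes with the same mean function. If one has larger increment variances for every pair of indices, it has at least as large an expected supremum. If there are $M$ indices and the increment variances differ by at most $\epsilon$, the expected maxima differ by at most $\sqrt{2\epsilon\log M}$.

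**(G3) Operator norm.** A $k\times d$ standard Gaussian matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

**(G4) Dudley's bound.** Let $W$ be a continuous centered Gaussian process on $X$ with increment variances at most $\|x-y\|^2$. For $0<\delta\le1$ and an absolute constant $C$,

$$\mathbb E\sup_{\|x-y\|\le\delta\sqrt n}|W(x)-W(y)|\le\omega(\delta)n,\qquad \omega(\delta)=C\int_0^\delta\sqrt{\log(3/t)}\,dt.$$

**(G5) Symmetrization and Bernstein's inequality.** For independent integrable random functions $F_j$ and independent standard Gaussians $\zeta_j$,

$$\mathbb E\sup\Big|\sum_j(F_j-\mathbb EF_j)\Big|\le\sqrt{2\pi}\,\mathbb E\sup\Big|\sum_j\zeta_jF_j\Big|.$$

Suppose that $0\le W\le nZ^2$ for a standard Gaussian $Z$, and that $0<t\le1$. The average of $N$ independent copies of $W$ differs from its mean by more than $nt$ with probability at most $2e^{-Nt^2/C}$.

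## Appendix B. Proof of Lemma 10

Put $L=1+|\nu|+\|h\|_1/n$ and fix a large integer $K$. Call an error *small* if it is at most $(\epsilon_K+o(1))L$, uniformly in $h$ and $\nu$. Here $\epsilon_K\to0$ as $K\to\infty$, and $o(1)$ refers to $n\to\infty$ with $K$ fixed.

By (G4), moving a point by at most $\delta\sqrt n$ changes $n^{-1}(\nu\sqrt n\|x\|+H(x))$ by at most $|\nu|\delta+\omega(\delta)$ in expectation. This holds even if the point and the move depend on $H$.

### B.1 Simplifying the linear term

Clip the entries of $h$ to $[-\sqrt KL,\sqrt KL]$, obtaining $h'$. At most $n/\sqrt K$ entries change. Up to a small error,

$$\Psi_n(h,\nu)=\Psi_n(h',\nu)+\frac1n\sum_i(h_i-h_i')_+. \tag{13}$$

The inequality "$\le$" is exact. For the reverse inequality, take a maximizer for $h'$ and set each clipped coordinate to $\mathbf 1\{h_i>0\}$. This does not decrease $h'\cdot x$, and it moves $x$ by at most $K^{-1/4}\sqrt n$.

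The law of $H$ is invariant under coordinate permutations, so we may sort $h'$. Let $k=\lfloor n/K^3\rfloor$. Divide the first $K^3k$ coordinates into $K$ consecutive groups of size $K^2k$. On each group, replace $h'$ by its first entry, obtaining $h''$. Then $\|h'-h''\|_1\le2nL/\sqrt K$, so by (10) the error is small.

### B.2 Finitely many patterns

A *pattern* $\pi$ is a $K\times K^2$ array with entries in $\{0,1/K,\dots,1\}$. Let $X_{\pi,k}$ consist of the vectors whose $i$th group is a rearrangement of row $i$, with every entry repeated $k$ times. Coordinates outside the groups are zero.

Every $x\in X$ lies within $2\sqrt n/K+K^{3/2}$ of some $X_{\pi,k}$. To see this, sort its values within each group and divide them into runs of length $k$. Replacing each value by the minimum of its run costs at most $k$ per group in $\ell_1$ norm, and hence at most $\sqrt n/K$ overall in Euclidean norm. Then round down to multiples of $1/K$ and set the leftover coordinates to zero.

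Since $\|h''\|\le\sqrt{Kn}\,L$, restricting to these sets causes a small error.

On $X_{\pi,k}$, the function $n^{-1}(h''\cdot x+\nu\sqrt n\|x\|)$ has a constant value $A_\pi$, which can be approximated in polynomial time. Put

$$e_\pi(k)=\mathbb E\max_{X_{\pi,k}}H.$$

Zero coordinates do not affect the covariance, so this number depends only on $\pi$ and $k$. By (G1), each maximum has standard deviation $O(\sqrt n)$. The number of patterns depends only on $K$. Hence, up to a small error,

$$\Psi_n(h'',\nu)=\max_\pi\big(A_\pi+e_\pi(k)/n\big). \tag{14}$$

### B.3 Convergence of the pattern constants

We show that $e_\pi(k)/k$ converges. For $\pi=0$ it vanishes. Otherwise, all points of $X_{\pi,k}$ have squared norm $pk$, where $p>0$ is the sum of the squared entries of $\pi$. On this set, $H$ has covariance

$$pk\,\kappa\Big(\frac{x\cdot y}{pk}\Big),\qquad \kappa(t)=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big),$$

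where $\pi$ in the factor $2/\pi$ is the usual constant. The function $\kappa$ is convex, since its second derivative is a positive multiple of $(1-t^2)^{-1/2}$. Also $\kappa(1)=1$.

After a permutation of coordinates, $X_{\pi,k}\times X_{\pi,k'}\subseteq X_{\pi,k+k'}$. On this product, compare $H$ with the sum of independent copies of $H$ on the two factors. Their variances agree. By convexity, the covariances of $H$ are no larger than those of the sum. Thus (G2) gives

$$e_\pi(k+k')\ge e_\pi(k)+e_\pi(k').$$

Comparison with the linear process $z\cdot x$ gives $e_\pi(k)\le K^3k$. By Fekete's lemma, $e_\pi(k)/(K^3k)$ has a finite limit $e_\pi^*$. So $e_\pi(k)/n\to e_\pi^*$ as well.

Choose $K$ so that the small errors total less than $\varepsilon L/2$ for large $n$. Store rational approximations of the finitely many $e_\pi^*$, within $\varepsilon/4$, in the algorithm. They do not depend on $n$, $h$ or $\nu$. Evaluating (13) and (14) with these constants proves the lemma. ∎
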